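# Set symmetry breaking in maximal multi-index matching on a ring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximal matching of $m\ge3$ sets of $N$ points, placed independently and uniformly on a circle, when a match is scored by the sum of the Euclidean distances between its points. At fixed temperature the thermodynamic limit is symmetric under exchange of the sets. We prove that this symmetry survives for inverse temperatures $\beta=o(N^{3/2})$ if $m=3$ and $\beta=o(N)$ if $m\ge4$. It is broken at these scales and at all lower temperatures, including zero. For $m=3$ the crossover is found in closed form. All but a vanishing fraction of the optimal triangles have an orientation dictated by three Brownian bridges, and the net orientation remains random as $N\to\infty$.

## I. Introduction

In a multi-index matching problem, $m$ sets of $N$ objects are divided into $N$ matches, each containing one object from every set, so as to optimize a total cost. With independent random costs the bipartite problem has a replica symmetric solution [2], while for $m\ge3$ the cavity method predicts a frozen phase [3]. With site disorder the objects are random points and the costs depend on their positions.

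Dean and Lancaster [1] treated site disorder with a functional method developed for the traveling salesman problem [4]. Their solution has one order parameter for each set. In all the symmetric models they examined these order parameters coincide, and they used this set symmetric solution down to zero temperature to study maximal matchings. They asked whether the symmetry can break spontaneously in some geometry.

At fixed temperature, with a bounded potential and uniform densities, it cannot. The saddle point equations of [1] are the multi-marginal Schrödinger system, whose bounded solution is unique up to additive constants [5]. Optimization, however, takes the zero temperature limit before the thermodynamic limit. What remains to be decided is how far the symmetric solution extends when $\beta$ grows with $N$.

Here we answer this for uniform points on a circle with the fully connected Euclidean potential, which for $m=3$ is the triangle potential of [1]. Good matches are nearly regular polygons, and the symmetric solution gives equal weight to every cyclic order of the sets around the polygon. We show that this is correct for $\beta=o(N^{3/2})$ when $m=3$, for $\beta=o(N)$ when $m\ge4$, and no further. For $m=3$ and $\beta=bN^{3/2}$, the mean orientation of the triangles at position $y$ tends to

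$$\tanh\Big[\frac{\pi^3 b}{54}\,(B_1-B_0)(B_2-B_1)(B_0-B_2)(y)\Big],$$

where the $B_a$ are independent centered Brownian bridges determined by the sample. In the optimal matching the hyperbolic tangent becomes a sign. The breaking is spontaneous in the sense that sampling differences between the sets, of relative size $N^{-1/2}$, produce an asymmetry of order one.

Brownian bridges are known to describe displacements in one dimensional bipartite matching [6], where there is no cyclic order to select. Nenna, Pass, Pegon and Tocquec [7] study the selection among degenerate transport plans as the temperature vanishes with fixed regular marginals, including an example with three marginals on a circle. That is the opposite order of limits to ours. Selection by sampling is raised as an open problem for two sets in [8]. The mechanism found here is a form of order by disorder [9]. Our proofs borrow the use of smoothed dual potentials from [10] and the barycenter form of quadratic costs from [11].

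## II. Model and general solution

Fix $m\ge3$. We write the ring as $\mathbb T=\mathbb R/m\mathbb Z$, the point $x$ lying at angle $2\pi x/m$ on the unit circle. The sets $S^{(0)},\dots,S^{(m-1)}$ each contain $N$ points, all independent and uniform. With $v(x)=2|\sin(\pi x/m)|$, put

$$V=\sum_{a<a'}v(x_a-x_{a'}),\qquad U=\max V-V,\qquad H=\sum_{\rm matches}U,\qquad Z=\sum_{\rm matchings}e^{-\beta H}.$$

Gibbs averages are written $\langle\cdot\rangle$. At $\beta=\infty$ we allow any distribution on the optimal matchings.

The *order* $s$ of a match records the rank $s(a)$ of $x_a$, counted anticlockwise from $s(0)=0$. For each $j$, the $m$ arcs joining a point of the match to its $j$-th successor have total length $jm$. Since $v$ is strictly concave on $[0,m]$, Jensen's inequality gives the classical fact that $U$ vanishes exactly on the regular polygons $x_a=y+s(a)$. These form $(m-1)!$ disjoint curves $\Gamma_s$. For $x_a=y+s(a)+d_a$ we have $U=Q_s(d)+O(|d|^3)$, where

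$$Q_s(d)=\tfrac12\,d\cdot A_sd=\tfrac12\sum_{a<a'}k_{s(a)-s(a')}(d_a-d_{a'})^2,\qquad k_j=\frac{2\pi^2}{m^2}\Big|\sin\frac{\pi j}{m}\Big|. \tag{1}$$

The matrix $A_s$ annihilates constants and is positive definite on $E=\{d:\sum_a d_a=0\}$. Its inverse is always taken on $E$.

We say that the system has *profile* $p$ if, for every order $s$ and arc $I$,

$$\frac1N\#\{\text{matches of order }s\text{ with }x_0\in I\}\longrightarrow\frac1m\int_Ip_s(y)\,dy$$

in Gibbs probability. Permuting the sets $1,\dots,m-1$ fixes $x_0$ and acts transitively on the orders. A set symmetric limit must therefore have the *uniform profile* $p_s\equiv1/(m-1)!$.

**The disorder.** Define periodic functions $F_a$ of zero mean by

$$\#\big(S^{(a)}\cap(x,x']\big)=\frac Nm\big[x'-x+F_a(x')-F_a(x)\big]. \tag{2}$$

Let $\varepsilon=N^{-1/2}$. By the theorems of Donsker and Skorokhod, the samples for different $N$ can be placed on one probability space so that almost surely $F_a/\varepsilon\to f_a$ uniformly, with $f_a$ continuous. Almost surely we also have, for large $N$,

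$$|F_a(x')-F_a(x)|\le N^{-4/5}\quad\text{whenever }|x'-x|\le N^{-2/3}. \tag{3}$$

Indeed, Bernstein's inequality bounds the failure probability for one arc by $2\exp(-cN^{1/15})$. A union bound over a grid of mesh $1/N$ and the Borel–Cantelli lemma then give (3).

For functions on the ring write $\bar G(x)=m^{-1}\sum_{j=0}^{m-1}G(x+j)$, and for a family write $G_*=m^{-1}\sum_aG_a$. Set

$$B_a=\bar f_a,\qquad B_a^\circ=B_a-B_*,\qquad \zeta=f_*-\bar f_* .$$

The function $\bar F_a$ is the centered empirical process of $S^{(a)}$ reduced modulo one. Hence the $B_a$ are independent standard Brownian bridges with their means subtracted, extended with period one. All results below hold almost surely on this probability space. Integrals without limits of functions of period one are over $[0,1]$.

**Two counting bounds.** For a cost $c$ let $Z[c]=\sum_{\rm matchings}\exp(-\sum_{\rm matches}c)$. Divide the domain into cells, with $n_{a,i}$ points of set $a$ in cell $i$. The number of matchings having $n_I$ matches in each product cell $I$ is

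$$\prod_{a,i}n_{a,i}!\Big/\prod_In_I!\,, \tag{4}$$

provided the array $(n_I)$ has marginals $n_{a,i}$.

Let $w_I=\sup_Ie^{-c}$. Dropping the marginal constraints and using the multinomial theorem gives $Z[c]\le\prod n_{a,i}!\,(\sum_Iw_I)^N/N!$. If the cells have length $\delta$ and uniformly $n_{a,i}=(1+o(1))N\delta/m\to\infty$, Stirling's formula yields

$$\frac1N\ln\frac{Z[c]}{N!^{m-1}}\le\ln\sum_I(\delta/m)^mw_I+o(1). \tag{5}$$

For a lower bound, take $m$ sets of $n$ points which become uniformly distributed on a fixed interval or ring, and a fixed continuous $c$. Let $\nu$ be any law for a match with uniform marginals, and ${\rm Ent}(\nu)$ its entropy relative to the uniform product law. Then

$$\liminf_{n\to\infty}\frac1n\ln\frac{Z[c]}{n!^{m-1}}\ge-\int c\,d\nu-{\rm Ent}(\nu). \tag{6}$$

To see this, use fixed cells, round $(1-o(1))n\nu(I)$ down so that no cell is overused, and match the remaining $o(n)$ points arbitrarily. Stirling's formula in (4) produces the relative entropy of the coarse grained $\nu$, which is at most ${\rm Ent}(\nu)$. Refining the cells gives (6).

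Suppose first that $\beta$ has a finite limit. At that limit the law $\nu\propto e^{-\beta U}$ has uniform marginals, by rotation invariance. Equations (5) and (6) give, for every continuous $g$,

$$\limsup\frac1N\ln\Big\langle\exp\sum_{\rm matches}g\Big\rangle\le\ln\int e^g\,d\nu. \tag{7}$$

Apply this to $\pm tg$ with $t$ small and use Markov's inequality. It follows that the empirical distribution of the matches converges to $\nu$ in Gibbs probability. This is the constant solution of [1], and its profile is uniform. By passing to subsequences we may from now on assume $\beta\to\infty$.

**A low temperature criterion.** Let $L=\beta^{-1/2}$ and suppose $NL\to\infty$. Call a sequence of functions *small* if their supremum norms and Lipschitz constants tend to zero. Given small $D_{s,a}$, define homeomorphisms of the ring and coordinates near $\Gamma_s$ by

$$T_{s,a}(y)=y+s(a)+D_{s,a}(y),\qquad x_a=T_{s,a}(y+u_a),\qquad u_0=0.$$

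We write $D_s$ for the vector $(D_{s,a})_a$. Let $p_s$ be fixed, continuous, positive functions of period one with $\sum_sp_s=1$. Consider the following conditions.

**(A)** There are functions $\varphi_a$, tending uniformly to zero, such that $W=U-\sum_a\varphi_a(x_a)$ satisfies

$$\beta W=\beta Q_s(u)-\ln p_s(y)+\mathcal R,\qquad \mathcal R=o(1+\beta|u|^2)+O(\beta|u|^3),$$

uniformly for $|u|\le c_0$, where $c_0>0$ is fixed.

**(B)** There are functions $q_s\to p_s$ uniformly such that, for each $a$ and uniformly over arcs $I$,

$$\#(S^{(a)}\cap I)=\frac Nm\Big[\sum_s\int_{T_{s,a}^{-1}I}q_s+o(L)\Big].$$

We use $\mathcal R$ for any error of the size in (A). Evaluating a fixed continuous function at $x_a$ instead of $y+s(a)$ makes such an error, as one sees by separating $|u|\le\sqrt L$ from $|u|>\sqrt L$. We decrease $c_0$ so that $|\mathcal R|\le\frac12\beta Q_s(u)+o(1)$. Outside the neighborhoods $|u|\le c_0$, the function $W$ is bounded below by a positive constant for large $N$.

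Every point is used once, so replacing $U$ by $W$ lowers $H$ by the constant $\Phi=\sum_a\sum_{x\in S^{(a)}}\varphi_a(x)$. Put

$$J=\int_{\mathbb R^{m-1}}e^{-Q_s(u)}\,du_1\cdots du_{m-1},\qquad \Omega=J\Big(\frac{NL}{me}\Big)^{m-1},$$

noting that $J$ does not depend on $s$. We claim that *under (A) and (B) the system has profile $p$, and*

$$\ln Z=-\beta\Phi+N\ln\Omega+o(N). \tag{8}$$

For the upper bound take cells of length $(\theta+o(1))L$, with $\theta>0$ fixed. By (B) and the periodicity of $p$, their occupations are as required in (5). Apply (5) to $c=\beta W-g$. The region outside the neighborhoods contributes $o(L^{m-1})$ to the sum. Inside them, (A) gives a Gaussian majorant in $u/L$, and the Jacobian of our coordinates tends uniformly to one. Letting $N\to\infty$ and then $\theta\to0$, we obtain

$$\ln Z[\beta W-g]\le N\ln\Omega+N\ln\int e^g\,d\nu+o(N), \tag{9}$$

where $\nu$ now has density $p_s(y)\,dy/m$ on $\Gamma_s$.

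For the lower bound we first label each point with an order. Take cells of length $\delta=o(L)$, such that $N\delta\to\infty$ and the error $o(L)$ in (B) is $o(\delta)$. Let $M_{s,a}(x)=(N/m)\int_{T_{s,a}^{-1}(0,x]}q_s$. For all orders but one, give the label $s$ to $\lfloor M_{s,a}(x')\rfloor-\lfloor M_{s,a}(x)\rfloor$ of the points of $S^{(a)}$ in the cell $(x,x']$. The remaining points receive the last label.

The number of points labeled $s$ is the same in every set, and their proportion in each cell is $p_s+o(1)$. The number of labelings of all $m$ sets is therefore

$$\exp\Big[-mN\int\sum_sp_s\ln p_s+o(N)\Big]. \tag{10}$$

Fix a labeling and an order $s$, and pull the points labeled $s$ back by $T_{s,a}^{-1}$. Each of the resulting $m$ sets has $(N/m)[\int_Iq_s+o(L)]$ points in any arc $I$. Since $q_s$ is bounded below, points of equal rank in $(0,m]$ lie within $o(L)$ of one another.

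Cut the first set into blocks of length $(\Lambda+o(1))L$, with $\Lambda$ fixed, and cut the others at the same ranks. A block at $y$ contains $n=(1+o(1))p_s(y)N\Lambda L/m$ points of each set. In units of $L$ these become uniform on $[0,\Lambda]$, uniformly over blocks and labelings. We match within blocks, where $\mathcal R=o(1)$, and apply (6) with cost $Q_s$.

For the trial law take $Y$ uniform on $[0,\Lambda]$ and an independent $u$ of density $e^{-Q_s}/J$. Fold each $Y+u_a$ into $[0,\Lambda]$ by reflections. The marginals are uniform because each $u_a$ is symmetric. Folding does not increase distances, so it does not increase $Q_s$. It lowers the differential entropy by at most the Shannon entropy of the integers $\lfloor(Y+u_a)/\Lambda\rfloor$. These have mean modulus $O(1/\Lambda)$, so their entropy vanishes as $\Lambda\to\infty$. The right side of (6) is thus at least $\ln(J/\Lambda^{m-1})-o_\Lambda(1)$.

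Including the term $-\ln p_s$ in (A), the logarithm of the block partition function is at least

$$n\big[\ln\Omega+m\ln p_s(y)-o_\Lambda(1)-o(1)\big].$$

When we sum over blocks, the second term cancels the entropy (10). Different labelings give different matchings, since the order of a match reveals its label. Hence $\ln Z[\beta W]\ge N\ln\Omega-o(N)$. With (9) this proves (8), and also (7) for the present $\nu$, which gives the profile.

**A projection.** To verify (A) and (B) we split the disorder into a part which forces displacements and a part which is absorbed by slightly changing the populations of the orders. For a family $G=(G_a)$ define

$$(\Pi G)_a=\Big[\bar G_a-\bar G_*-\int(\bar G_a-\bar G_*)\Big]+\big[G_*-\bar G_*\big].$$

Then $\Pi^2=\Pi$, the operator $\Pi$ is bounded for both the supremum norm and the Lipschitz constant, and $(\Pi f)_a=B_a^\circ+\zeta$.

If $\Pi G=G$, each $G_a$ has zero mean and $\sum_aG_a(y+s(a))=0$. The primitives $\psi_a$ of zero mean are then periodic and obey

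$$\sum_a\psi_a(y+s(a))=0\quad\text{for all }y,s. \tag{11}$$

If instead $\Pi G=0$ and $G$ is small, there are small $h_s$ with

$$G_a(x)={\rm const}_a+\sum_sh_s(x-s(a)). \tag{12}$$

Explicitly, with $\hat G_a=G_a-\bar G_a$, take

$$h_s(y)=\frac1{(m-1)!}\Big[\bar G_*(y)+\frac{m-1}m\sum_{a'}\hat G_{a'}(y+s(a'))\Big].$$

For $a'\ne a$, the difference $s(a')-s(a)$ is equidistributed over the nonzero residues as $s$ varies. Also $\sum_j\hat G_{a'}(x+j)=0$ and $\sum_{a'}\hat G_{a'}=0$. The sum in (12) therefore equals $\bar G_*+\hat G_a$, which differs from $G_a$ by the constant $\bar G_a-\bar G_*$.

## III. Tripartite matching

Let $m=3$ and $\beta N^{-3/2}\to b\in[0,\infty)$. We identify the two orders with orientations $s=\pm1$, so that $s(a)=sa$ modulo three. The deviations of the three gaps from one sum to zero, so the sum of their cubes is three times their product. Taylor expansion gives

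$$U=Q(d)+\kappa s\Delta(d)+O(|d|^4),\qquad \Delta(d)=(d_1-d_0)(d_2-d_1)(d_0-d_2), \tag{13}$$

where $Q(d)=\frac K2\min_t\sum_a(d_a-t)^2$, $K=\pi^2/\sqrt3$ and $\kappa=\pi^3/54$. The quadratic term does not distinguish the orientations. We must remove the disorder from it accurately enough to see the cubic term.

Let $\tilde F_a$ be the moving average of $F_a$ over length $N^{-2/3}$. By (3) it is within $N^{-4/5}=o(L)$ of $F_a$, and its Lipschitz constant is at most $\eta=N^{-2/15}$. We solve

$$D=-\Pi P[D],\qquad P[D]_a(z)=\tilde F_a(z+D_a(z)). \tag{14}$$

For large $N$ the right side preserves the triples of 1-Lipschitz functions and is a contraction in the supremum norm. Its fixed point has Lipschitz constant $O(\eta)$, satisfies $\Pi D=D$, and obeys $D_a/\varepsilon\to-(B_a^\circ+\zeta)$ uniformly. We set $D_{s,a}(y)=D_a(y+sa)$.

The family $G=D+P[D]$ is small and $\Pi G=0$. Take $h_s$ from (12) and put $q_s=p_s+h_s'$, with $p$ to be chosen below. Then $\sum_sq_s(z-sa)=1+G_a'(z)$. By (2), the image of $(z,z']$ under $z\mapsto z+D_a(z)$ contains

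$$\frac N3\big[z'-z+G_a(z')-G_a(z)+o(L)\big]$$

points of $S^{(a)}$. This is (B).

For (A), let $\psi_a$ be the zero mean primitive of $D_a$ and define

$$\varphi_a^0(x)=K\min_{z\in\mathbb R}\big[\tfrac12(x-z)^2+\psi_a(z)\big].$$

The bracket has second derivative $1+O(\eta)$ almost everywhere. For $x=x_a$ its minimum is at $z=y+u_a+sa$. Evaluate it at $z=t+sa$, sum over $a$ and use (11). For every real $t$ this gives

$$\frac K2\sum_a(x_a-sa-t)^2-\sum_a\varphi^0_a(x_a)=(1+O(\eta))\frac K2\sum_a(y+u_a-t)^2 .$$

Minimizing over $t$, we find $Q(d)-\sum_a\varphi_a^0(x_a)=(1+O(\eta))Q(u)$. Since $d=D_s(y)+O(|u|)$, equation (13) becomes

$$U-\sum_a\varphi_a^0(x_a)=(1+O(\eta))Q(u)+\kappa s\Delta(D_s(y))+O(\varepsilon^2|u|+|u|^3+\varepsilon^4). \tag{15}$$

After multiplication by $\beta$ the errors are of type $\mathcal R$, because $\varepsilon^2\sqrt\beta\to0$.

Most of the cubic term can also be absorbed into the potentials. On $E$ we have $\partial_a\Delta(d)=3d_a(d_{a+1}-d_{a-1})=3(d_{a-1}^2-d_{a+1}^2)$. Hence, for $r,z\in E$,

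$$\Delta(r+z)=\Delta(r)+\Delta(z)+3\sum_ar_a(r_a+z_a)(z_{a+1}-z_{a-1}).$$

Take $r=B^\circ(y)$ and $z_a=\zeta(y+sa)$, and multiply by $s$. The term $s\Delta(z)$ equals $\Delta(\zeta(y),\zeta(y+1),\zeta(y+2))$ for both orientations. Similarly, $s(z_{a+1}-z_{a-1})=\zeta(x+1)-\zeta(x-1)$ at $x=y+sa$. As $B^\circ$ has period one, there are continuous functions $\xi_a$, independent of $s$ and $N$, with

$$\kappa s\Delta(r+z)=sX(y)+\sum_a\xi_a(y+sa),\qquad X(y)=\frac{\pi^3}{54}\Delta(B(y)). \tag{16}$$

Setting $\varphi^1_a=\varphi^0_a-\varepsilon^3\xi_a$, which does not depend on $\beta$, we arrive at

$$\beta\Big[U-\sum_a\varphi^1_a(x_a)\Big]=\beta Q(u)-bsX(y)+\mathcal R. \tag{17}$$

Subtracting $\beta^{-1}\ln(2\cosh bX)$ from $\varphi_0^1$ gives (A) with $p_s\propto e^{bsX}$. We have proved the following.

**Result 1.** *If $m=3$ and $\beta N^{-3/2}\to b\in[0,\infty)$, the system has profile*

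$$p_\pm(y)=\tfrac12\big[1\pm\tanh bX(y)\big].$$

This profile is uniform when $b=0$. When $b>0$ it is nonuniform at almost every $y$, since almost surely $X\ne0$ almost everywhere.

## IV. Matching with four or more sets

For $m\ge4$ the quadratic form already depends on the order. Suppose $\beta/N\to b\in[0,\infty)$. For $\rho\in E$ define

$$Q_s^*(\rho)=\tfrac12\rho\cdot A_s^{-1}\rho,\qquad \Psi_b(\rho)=\frac1b\ln\Big[\frac1{(m-1)!}\sum_se^{bQ_s^*(\rho)}\Big].$$

Let $\Psi_0$ and $\Psi_\infty$ be the average and the maximum of the $Q_s^*$. All these functions are strongly convex with quadratic growth. For $0\le b\le\infty$ the problem

$$\mathcal E_b=\max_\rho\int\big[\rho\cdot B-\Psi_b(\rho)\big], \tag{18}$$

taken over $\rho\in L^2([0,1],E)$ of zero mean, therefore has a unique maximizer. For finite $b$ it satisfies

$$\nabla\Psi_b(\rho)=\sum_sp_sA_s^{-1}\rho=B^\circ+\lambda,\qquad p_s=\frac{e^{bQ_s^*(\rho)}}{\sum_{s'}e^{bQ_{s'}^*(\rho)}}, \tag{19}$$

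with a constant multiplier $\lambda\in E$. Since $\nabla\Psi_b$ has a Lipschitz inverse, $\rho$ extends continuously with period one.

Let $\omega(x)=\sum_{j=1}^{m-1}k_j[\zeta(x)-\zeta(x+j)]$. Then $\bar\omega=0$, and $A_s$ maps the vector $(\zeta(y+s(a)))_a$ to $(\omega(y+s(a)))_a$. In this section a tilde denotes a moving average over length $N^{-1/4}$. Define the small functions

$$D_{s,a}(y)=-\varepsilon\big[(A_s^{-1}\tilde\rho(y))_a+\tilde\zeta(y+s(a))\big].$$

Let $\varphi_a^0$ be the zero mean primitive of $-\varepsilon(\tilde\rho_a+\tilde\omega)$. Its derivative at $y+s(a)$ is $(A_sD_s(y))_a$. By (11) and Taylor expansion,

$$U-\sum_a\varphi^0_a(x_a)=Q_s(d-D_s(y))-Q_s(D_s(y))+o(|d|^2)+O(|d|^3).$$

Here $d-D_s(y)=u+o(|u|)$ and $|d|=O(\varepsilon+|u|)$, while

$$\varepsilon^{-2}Q_s(D_s(y))=Q_s^*(\rho(y))+\sum_a\big(\rho_a\zeta+\tfrac12\zeta\omega\big)(y+s(a))+o(1).$$

With $\varphi_a^1=\varphi^0_a-\varepsilon^2(\rho_a\zeta+\frac12\zeta\omega)$ we obtain

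$$\beta\Big[U-\sum_a\varphi^1_a(x_a)\Big]=\beta Q_s(u)-bQ_s^*(\rho(y))+\mathcal R. \tag{20}$$

This calculation holds for any continuous $E$-valued $\rho$ of period one and zero mean. Subtracting $\beta^{-1}\ln\sum_se^{bQ_s^*(\rho)}$ from $\varphi_0^1$ gives (A).

For (B), apply (12) to $G=\varepsilon(\tilde f-\Pi\tilde f)$ and put $q_s=p_s+h_s'$. We have $T_{s,a}^{-1}x=x-s(a)-D_{s,a}(x-s(a))+o(\varepsilon)$. Up to $o(\varepsilon)$, the sum of integrals in (B) is thus the increment across $I$ of

$$x+G_a(x)-\sum_sp_s(x)D_{s,a}(x-s(a)).$$

By (19) this equals $x+G_a+\varepsilon(\Pi f)_a+\varepsilon\lambda_a+o(\varepsilon)$, which is $x+F_a+\varepsilon\lambda_a+o(\varepsilon)$. As $\varepsilon=O(L)$, condition (B) follows from (2).

To show that the profile is nonuniform we need the following fact: *if the coordinates of $\rho\in E$ are distinct, then $Q_s^*(\rho)$ is not constant in $s$.*

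The entries of $A_s^{-1}$ have the form $g_{s(a)-s(a')}$, with $g$ an even function modulo $m$. Suppose $Q_s^*(\rho)$ is constant. By rotation invariance it is then constant over all placements of the sets at the $m$ positions. Place sets $0,1,2,3$ at distinct positions $i,i',j,j'$, and take the alternating sum over the exchanges $0\leftrightarrow1$ and $2\leftrightarrow3$. This gives

$$(\rho_0-\rho_1)(\rho_2-\rho_3)\big[g_{i-j}-g_{i'-j}-g_{i-j'}+g_{i'-j'}\big]=0.$$

So $g_{i-j}-g_{i'-j}$ is independent of $j\notin\{i,i'\}$. Its sum over these $j$ vanishes, so $g$ is constant away from zero. Then $A_s$ is scalar on $E$ and all the $k_j$, $j\neq0$, are equal. But $k_1\ne k_2$ when $m\ge4$, and the fact is proved.

Now let $b>0$ and suppose that $p(y)$ is uniform. Then $Q_s^*(\rho(y))$ is constant in $s$, so two coordinates of $\rho(y)$ agree. The average of the $A_s^{-1}$ commutes with all permutations and is therefore scalar on $E$. By (19), two coordinates of $B^\circ(y)+\lambda$ agree. Almost surely the occupation measure of each difference $B_a-B_{a'}$ has no atoms, so this happens only on a null set of $y$, whatever the value of $\lambda$.

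**Result 2.** *If $m\ge4$ and $\beta/N\to b\in[0,\infty)$, the system has the profile (19). It is uniform when $b=0$, and nonuniform at almost every point when $b>0$.*

## V. Zero temperature results and the corresponding heuristic

Lower temperatures are reached by using the fact that $\langle H\rangle$ is nonincreasing in $\beta$. Write $\Phi^1=\sum_a\sum_{x\in S^{(a)}}\varphi^1_a(x)$.

First let $m=3$ and put $\mathcal H=\sqrt N(H-\Phi^1)$. At $\beta=bN^{3/2}$ with $b>0$, equation (8) reads

$$\frac1N\ln\sum_{\rm matchings}e^{-bN\mathcal H}=\int\ln(2\cosh bX)-\ln b+c_N+o(1),$$

where $c_N$ is independent of $b$. The left side is convex in $b$, so the derivatives converge:

$$\langle\mathcal H\rangle\to\frac1b-\int X\tanh bX. \tag{21}$$

Letting $b\to\infty$ and using monotonicity, we find $\limsup\langle\mathcal H\rangle\le-\int|X|$ whenever $\beta N^{-3/2}\to\infty$.

On the other hand, (17) with $b=1$ shows that every triple obeys $N^{3/2}[U-\sum_a\varphi_a^1]\ge-sX(x_0)-o(1)$. For triples away from the curves $\Gamma_s$ this holds because the left side diverges. Call a triangle *reversed* if $sX(x_0)<0$. Every matching then satisfies

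$$\mathcal H\ge-\int|X|+\frac2N\sum_{\rm reversed}|X(x_0)|-o(1).$$

Comparing the two bounds, the Gibbs average of the reversed term vanishes and $\min\mathcal H\to-\int|X|$. Since $X$ is continuous and almost everywhere nonzero, we conclude as follows.

**Result 3.** *If $m=3$ and $\beta N^{-3/2}\to\infty$, with $\beta=\infty$ allowed, the fraction of triangles whose orientation differs from ${\rm sgn}\,X(x_0)$ tends to zero in Gibbs probability.*

This gives a heuristic which can be read directly from the sample. Reduce the angles modulo $2\pi/3$ and form the three centered empirical processes $\bar F_a$. With probability tending to one, all but $o(N)$ triangles of any optimal matching have orientation ${\rm sgn}\,\Delta(\bar F(x_0))$.

The net orientation per triangle of the optimal matching converges in law to

$$\chi=\int_0^1{\rm sgn}\big[(B_1-B_0)(B_2-B_1)(B_0-B_2)\big]\,dy .$$

The support of $\chi$ is all of $[-1,1]$. To see this, take a unit vector turning once in $E$ with threefold symmetry, so that its mean vanishes. It can spend any fraction in $(0,1)$ of its time in the three sectors where $\Delta>0$, and no time on their boundaries. Such loops lie in the support of $B$, and $\chi$ is continuous at them. In particular, the probability that more than 99 percent of the optimal triangles are anticlockwise stays bounded away from zero.

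Now let $m\ge4$. For any $\rho$ allowed in (20), integration by parts using (2) gives

$$\sum_{x\in S^{(a)}}\varphi_a^0(x)\to\frac1m\int_{\mathbb T}(\rho_a+\omega)f_a .$$

Both $\zeta$ and $\omega$ are orthogonal to functions of period one. Hence $\Phi^1\to C+\int\rho\cdot B$, where $C=\frac12\int_{\mathbb T}\zeta\omega$ is independent of $\rho$. For $b>0$, equation (8) becomes

$$\frac1N\ln Z(\beta=bN)=-b(C+\mathcal E_b)-\frac{m-1}2\ln b+c_N+o(1).$$

By convexity, the mean energy at $\beta=2bN$ is at most $[\ln Z(bN)-\ln Z(2bN)]/(bN)$. Also $\mathcal E_b\to\mathcal E_\infty$, because $0\le\Psi_\infty-\Psi_b\le b^{-1}\ln(m-1)!$. Monotonicity therefore gives $\limsup\langle H\rangle\le C+\mathcal E_\infty$ whenever $\beta/N\to\infty$.

Equation (20) with $b=1$ shows, as above, that every matching satisfies

$$H\ge C+\int\rho\cdot B-\frac1N\sum_{\rm matches}Q_s^*(\rho(x_0))-o(1).$$

The admissible continuous $\rho$ are dense in the space used in (18). Thus every matching has $H\ge C+\mathcal E_\infty-o(1)$, and any sequence of matchings with the uniform profile has $\liminf H\ge C+\mathcal E_0$.

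Finally, $\mathcal E_\infty<\mathcal E_0$. Otherwise, since $\Psi_\infty\ge\Psi_0$, the maximizer for $b=\infty$ would also be the maximizer for $b=0$, which is a positive multiple of $B^\circ$. On it we would have $\Psi_\infty=\Psi_0$ almost everywhere, contrary to the fact proved in Section IV.

**Result 4.** *If $m\ge4$ and $\beta/N\to\infty$, with $\beta=\infty$ allowed, then $H\to C+\mathcal E_\infty$ in Gibbs probability. Matchings with the uniform profile fall short of the maximal total length by at least $\mathcal E_0-\mathcal E_\infty-o(1)$, where $\mathcal E_0-\mathcal E_\infty>0$. The system therefore does not have the uniform profile along any subsequence.*

## VI. Conclusions

For uniform points on a ring with the fully connected Euclidean potential, we have found how far the set symmetric solution of maximal multi-index matching extends. Its uniform profile is correct precisely for $\beta=o(N^{3/2})$ with three sets and for $\beta=o(N)$ with four or more. The limits $N\to\infty$ and $\beta\to\infty$ do not commute for the distribution of the matches. The tripartite case is exceptional because its two orientations are first distinguished at cubic order in the displacements.

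The effect is a crossover at temperatures which vanish with $N$, and it leaves the leading energy found in [1] unchanged. The potentials $\varphi_a$, which play the role of the zero temperature order parameters of [1], all tend to the same constant. Symmetry of the limiting order parameters thus does not imply symmetry of the optimal matching.

For $m\ge4$ we have shown that the ground state is asymmetric but have not determined its profile. Whether the same potentials break the symmetry in domains of higher dimension also remains open.

## References

[1] D. S. Dean and D. Lancaster, *The statistical mechanics of multi-index matching problems with site disorder*, arXiv:cond-mat/0607030.

[2] M. Mézard and G. Parisi, J. Physique Lett. **46**, L771 (1985).

[3] O. C. Martin, M. Mézard and O. Rivoire, Phys. Rev. Lett. **93**, 217205 (2004).

[4] D. S. Dean, D. Lancaster and S. N. Majumdar, Phys. Rev. E **72**, 026125 (2005).

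[5] G. Carlier and M. Laborde, SIAM J. Math. Anal. **52**, 709 (2020).

[6] E. Boniolo, S. Caracciolo and A. Sportiello, J. Stat. Mech. P11023 (2014); S. Caracciolo and G. Sicuro, Phys. Rev. E **90**, 042112 (2014); S. Caracciolo, M. D'Achille and G. Sicuro, arXiv:1707.05541.

[7] L. Nenna, B. Pass, P. Pegon and L. Tocquec, *First-order Γ-expansion for entropic optimal transport with non-degenerate costs*, arXiv:2610.10257.

[8] E. del Barrio, A. González-Sanz, J.-M. Loubes and D. Rodríguez-Vítores, *Distributional limit theory for optimal transport*, arXiv:2505.19104, Section 7.

[9] J. Villain, R. Bidaux, J.-P. Carton and R. Conte, J. Physique **41**, 1263 (1980); C. L. Henley, Phys. Rev. Lett. **62**, 2056 (1989).

[10] S. Caracciolo, C. Lucibello, G. Parisi and G. Sicuro, Phys. Rev. E **90**, 012118 (2014); L. Ambrosio, F. Stra and D. Trevisan, arXiv:1611.04960.

[11] W. Gangbo and A. Święch, Comm. Pure Appl. Math. **51**, 23 (1998); M. Agueh and G. Carlier, SIAM J. Math. Anal. **43**, 904 (2011).
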